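\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}
\usepackage{cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ez}{\mathbf{e}_3}
\newcommand{\mI}{\mathbf{m}_{\mathcal I}}
\newcommand{\mB}{\mathbf{m}_{\mathcal B}}
\newcommand{\bmI}{\bar{\mathbf{m}}_{\mathcal I}}
\newcommand{\bmB}{\bar{\mathbf{m}}_{\mathcal B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf
Pitot-Aided Attitude and Air Velocity Estimation: A Linear Proof of Almost Global Stability under Uniform Observability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

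\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of almost global asymptotic stability (AGAS) for the Pitot-aided cascade observer of Nyoba Tchonkeu, Berkane and Hamel. The assumptions are uniform observability (UO), positive gains and a non-vertical magnetic field; the conclusion is false if the magnetometer gain vanishes or the field is vertical. The proof rests on one observation: written as an unnormalized quaternion, the attitude error obeys an exactly linear equation, even while the tilt estimate is wrong. A single variation-of-constants estimate then gives convergence, stability, instability of the undesired set and almost global attraction. No input-to-state stability, stable manifold or cascade theorem is used. The proof also identifies the exceptional initial attitude errors: for each initial air velocity and tilt error, they form a rotated copy of the set of half-turns.
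\end{abstract}

\section{INTRODUCTION}

An accelerating aircraft cannot read its tilt from an accelerometer, so the complementary filter on $\SO$~\cite{mahony} needs another source for the gravity direction. On a fixed-wing vehicle, a Pitot tube can serve this purpose~\cite{oliveira}. Nyoba Tchonkeu, Berkane and Hamel~\cite{source} estimate air velocity and tilt with a Riccati observer and pass the tilt, together with a magnetometer reading, to a complementary filter. Their main theorem states that this cascade is almost globally asymptotically stable (AGAS) under uniform observability (UO). The difficulty lies in the interconnection. One must rule out that the transient of the first stage steers a set of attitudes of positive measure to the undesired equilibria of the second.

For the proof, \cite{source} refers to the barometer-aided design of~\cite{baro}, later extended in~\cite{baro2}. The argument in~\cite{baro} combines four results: the analysis of the unperturbed filter~\cite{mahony}, the instability of its undesired equilibria~\cite[Th.~6.1]{vangoor}, the almost global input-to-state stability (ISS) criterion of Angeli and Praly~\cite[Prop.~2]{angelipraly}, and Angeli's cascade theorem~\cite[Th.~2]{angeli}. The first stage relies in addition on~\cite{hamelsamson}. Related cascades are treated with the same tools in~\cite{wangtayebi,melis}, and through gradient-like dynamics in~\cite{welde}. Two more direct arguments are closest to ours. Berkane and Tayebi~\cite[Th.~1]{berkanetayebi} showed that, with exact measurements, the Rodrigues vector of the filter error satisfies a linear equation. That vector is undefined at half-turns, and its equation becomes nonlinear in the presence of a tilt error. Bouazza, Berkane and Hamel~\cite[Th.~1]{bouazza} avoid ISS by fixing the first-stage error and using a Lyapunov function, Barbalat's lemma, a comparison of two trajectories and Fubini's theorem. Their result concerns the reduced attitude on $\mathbb S^2$ only.

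The present paper proves the theorem of~\cite{source} on $\SO\times\mathbb R^6$ with linear differential equations. As there, we assume UO. We also make explicit two conditions without which the theorem fails: the magnetometer gain is positive and the magnetic field is not vertical. We show that the \emph{perturbed} attitude error is, on all of $\SO$, the image of a linear system in $\mathbb R^4$. Every solution of this system has a limit, the limit depends linearly on the initial state, and the observer fails exactly when the limit is zero. Almost global attraction thus reduces to the fact that a hyperplane has measure zero. This replaces all four results listed above, and requires no Lyapunov function on $\SO$, invariance principle or linearization. The first stage is also proved in full, so no stability or observability result is quoted.

Several ingredients are known. Up to scaling and a multiple of the identity, the matrix of the linear system is Davenport's matrix from static attitude determination~\cite{shusteroh}. Normalized symmetric linear flows are gradient flows of the Rayleigh quotient~\cite[Ch.~1]{helmkemoore}, and quaternion products of the form used here are related to the complementary filter, for small corrections, in~\cite{mitikiri}. Our treatment of integrable perturbations is an elementary case of Levinson's asymptotic integration~\cite{levinson}, and we fix the first-stage error and apply Fubini's theorem as in~\cite{bouazza}. The contribution is to use the exact linear representation to settle the cascade.

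\section{PRELIMINARY MATERIAL}

The symbol $|\cdot|$ stands for the Euclidean norm and its induced operator norm. For $u,w\in\mathbb R^3$ we write $u^\times w=u\times w$ and
\[
\bar\pi_u:=|u|^2I_3-uu^\top=-(u^\times)^2 .
\]

A quaternion $p\in\mathbb H=\mathbb R\oplus\mathbb R^3$ has real part $\re p$ and vector part $\im p$. The norm is multiplicative, and vectors multiply according to $uw=-u^\top w+u\times w$. In particular $u^2=-|u|^2$ and $uwu=|u|^2w-2(u^\top w)u$, which give
\begin{equation}
\tfrac12\big(|u|^2p+u\,p\,u\big)=\bar\pi_u\im p .
\label{eq:identity}
\end{equation}
Each $p\neq0$ defines a rotation by $\Rot(p)w:=pwp^{-1}$. The map $\Rot:\mathbb H\setminus\{0\}\to\SO$ is continuous and onto, and two quaternions have the same image exactly when they are real multiples of each other. The angle $\theta\in[0,\pi]$ of $\Rot(p)$ satisfies $\cos(\theta/2)=|\re p|/|p|$. Hence $\Rot(p)=I_3$ for real $p$, while $\re p=0$ describes the surface of \emph{half-turns}
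\[
\mathcal H:=\{U\,\mathrm{diag}(1,-1,-1)\,U^\top\mid U\in\SO\}.
\]
Along a curve $p(t)\ne0$, put $\zeta=\dot pp^{-1}$. For fixed $w$, the vector $u=pwp^{-1}$ satisfies $\dot u=\zeta u-u\zeta=2(\im\zeta)\times u$, that is,
\begin{equation}
\tfrac{d}{dt}\Rot(p)=\big(2\im(\dot pp^{-1})\big)^\times\Rot(p).
\label{eq:kinematics}
\end{equation}

Let $\Phi(s,t)$ be the transition matrix of $\dot x=A(t)x$. The pair $(A(t),C)$ is \emph{uniformly observable} if, for some $\delta,\mu>0$ and all $t\ge0$,
\begin{equation}
W(t):=\frac1\delta\int_t^{t+\delta}\!\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,ds\ \ge\ \mu I .
\label{eq:UO}
\end{equation}

An equilibrium in $\SO\times\mathbb R^6$ is called \emph{AGAS} if it is Lyapunov stable uniformly in the initial time $t_0\geq 0$ and if, for every $t_0$, it attracts a neighborhood of itself and almost every initial state. A set is \emph{unstable} if some neighborhood of it is left by solutions that start arbitrarily close to the set.

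\section{PROBLEM DESCRIPTION}

We recall the model and the observer of~\cite{source}. The attitude $R\in\SO$ obeys $\dot R=R\om^\times$. The angular velocity $\om$ and the specific acceleration $\mathbf a$ are measured, and are continuous functions of $t\ge0$. The state $x=(V_a,z)\in\mathbb R^6$ collects the body-frame air velocity and the tilt $z=R^\top\ez$, and satisfies
\begin{equation}
\dot x=A(t)x+B_u\mathbf a,\qquad y_p=Cx,
\label{eq:ltv}
\end{equation}
where
\[
A=\begin{bmatrix}-\om^\times&gI_3\\0&-\om^\times\end{bmatrix},\quad
B_u=\begin{bmatrix}I_3\\0\end{bmatrix},\quad
C=\begin{bmatrix}B^\top&0\end{bmatrix}.
\]
Here $g>0$ is the gravity constant, and the columns of $B\in\mathbb R^{3\times m}$ are the Pitot directions. A magnetometer gives $\mB=R^\top\mI$ for a known constant unit vector $\mI$.

The first stage is the Riccati observer
\begin{equation}
\begin{aligned}
\dot{\hat x}&=A\hat x+B_u\mathbf a+PC^\top Q^{-1}(y_p-C\hat x),\\
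\dot P&=AP+PA^\top-PGP+S,
\end{aligned}
\label{eq:riccati}
\end{equation}
with $\hat x=(\hat V_a,\hat z)$, $G:=C^\top Q^{-1}C$, and fixed symmetric positive definite matrices $Q$, $S$ and $P(0)$. The second stage is
\begin{equation}
\begin{aligned}
\dot{\hat R}&=\hat R\om^\times-\sigma_R^\times\hat R,\\
\sigma_R&=k_z\,\ez\times\hat R\hat z+k_m\,\bmI\times\hat R\bmB,
\end{aligned}
\label{eq:attitude}
\end{equation}
with $\bmI=\bar\pi_{\ez}\mI$, $\bmB=\bar\pi_{\hat z}\mB$ and $k_z>0$.

The goal is to describe the errors $\tilde R=\hat RR^\top$ and $\tilde x=x-\hat x$, along a given flight, in terms of the sets
\[
\mathcal E_s=\{(I_3,0)\},\qquad \mathcal E_u=\mathcal H\times\{0\}.
\]
We assume that the magnetometer term is present:
\begin{equation}
k_m>0,\qquad \mI\times\ez\neq0 .
\label{eq:heading}
\end{equation}
The text of~\cite{source} allows $k_m\ge0$ and leaves the second condition implicit, but both conditions are necessary. If $k_m=0$ or $\mI\times\ez=0$, then $(\exp(\theta\ez^\times),0)$ is a rest point of the error dynamics for every $\theta$. In that case $\mathcal E_s\cup\mathcal E_u$ does not attract all solutions, and $\mathcal E_s$ is not even locally attractive.

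\section{PROPOSED STABILITY ANALYSIS}

This section follows the two stages of the observer. The second part contains the new argument and needs from the first only the exponential decay of $\tilde x$.

\subsection{Tilt and Air Velocity Estimation}

Differentiation in $s$ shows that the transition matrix of~\eqref{eq:ltv} acts on $\xi=(\xi_1,\xi_2)\in\mathbb R^6$ by
\begin{equation}
\Phi(s,t)\xi=\begin{bmatrix}R(s)^\top R(t)\big(\xi_1+g(s-t)\xi_2\big)\\ R(s)^\top R(t)\,\xi_2\end{bmatrix}.
\label{eq:Phi}
\end{equation}
Thus $|\Phi(s,t)|\le1+g|s-t|$, and the output is a moving projection of an affine function of time. On a long interval, an affine function is nearly constant, relative to its size, near the endpoint where it is larger. This gives the following criterion.

\begin{lemma}\label{lem:UO}
The pair $(A(t),C)$ is uniformly observable if and only if, for some $\bar\delta,\bar\mu>0$ and all $t\ge0$,
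\begin{equation}
\frac1{\bar\delta}\int_t^{t+\bar\delta}R(s)BB^\top R(s)^\top ds\ \ge\ \bar\mu I_3 .
\label{eq:PE}
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:Phi}, $C\Phi(s,t)\xi=B^\top R(s)^\top f(s)$ with $f(s)=R(t)(\xi_1+g(s-t)\xi_2)$. Taking $\xi_2=0$ shows that \eqref{eq:UO} implies~\eqref{eq:PE}.

Conversely, assume~\eqref{eq:PE} and set $L=4|B|\bar\delta/\sqrt{\bar\mu}$. Choose $\tau\in\{t,t+L\}$ to maximize $F:=|f(\tau)|$. Then $|\xi_1|\le F$ and $g|\xi_2|\le2F/L$, so $|f(s)-f(\tau)|\le2\bar\delta F/L$ on $[\tau,\tau+\bar\delta]$. By~\eqref{eq:PE} and the triangle inequality, the root mean square of $|C\Phi(s,t)\xi|$ on this window is at least
\[
\sqrt{\bar\mu}\,F-2|B|\bar\delta F/L=\tfrac12\sqrt{\bar\mu}\,F .
\]
Since $|\xi|^2\le(1+4/(gL)^2)F^2$, inequality~\eqref{eq:UO} holds with $\delta=L+\bar\delta$ and some $\mu>0$ independent of $t$.
\end{proof}

Condition~\eqref{eq:PE} is the excitation condition of~\cite[Lemma~1]{source}, where $R$ may be multiplied on the left by an immaterial constant rotation. Its necessity was noted, for the same $A$, in~\cite[Prop.~1]{bouazza}. The next lemma and its duality proof are classical~\cite{kalmanbucy,bishop}; we include them for completeness.

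\begin{lemma}\label{lem:GES}
If $(A(t),C)$ is uniformly observable, then \eqref{eq:riccati} has a solution for all $t\ge0$, and there are $c,\alpha>0$ such that
\begin{equation}
|\tilde x(t)|\le c\,e^{-\alpha(t-t_0)}|\tilde x(t_0)|,\qquad t\ge t_0\ge0 .
\label{eq:GES}
\end{equation}
\end{lemma}

\begin{proof}
Let $s_0=\lambda_{\min}(S)$. As long as $P$ exists and is positive definite, $M=P^{-1}$ satisfies $\dot M=-MA-A^\top M+G-MSM$. Since $|A+A^\top|=g$,
\begin{align*}
\tr\dot P&\le g\tr P+\tr S,\\
\tr\dot M&\le g\tr M+\tr G-\tfrac{s_0}{6}(\tr M)^2 .
\end{align*}
Hence $M$ is bounded, and $P$ is bounded on bounded intervals. It follows that $P$ exists and is positive definite for all $t\ge0$.

To bound $P$ uniformly, fix $t\ge0$ and a unit vector $\eta\in\mathbb R^6$. For $s\in[t,t+\delta]$ put
\begin{align*}
u(s)&=C\Phi(s,t)\,(\delta W(t))^{-1}\Phi(t+\delta,t)^\top\eta,\\
\xi(s)&=\textstyle\int_t^s\Phi(r,s)^\top C^\top u(r)\,dr .
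\end{align*}
Then $\dot\xi=-A^\top\xi+C^\top u$, $\xi(t)=0$ and $\xi(t+\delta)=\eta$. By \eqref{eq:UO} and~\eqref{eq:Phi}, $u$ and $\xi$ are bounded independently of $t$ and $\eta$. Completing the square gives
\begin{align*}
\tfrac{d}{ds}(\xi^\top P\xi)&=\xi^\top S\xi+2u^\top CP\xi-\xi^\top PGP\xi\\
&\le\xi^\top S\xi+u^\top Qu .
\end{align*}
Integration bounds $\eta^\top P(t+\delta)\eta$ uniformly, so $P\le\bar pI_6$ on $[0,\infty)$ for some $\bar p$. Finally, $\dot{\tilde x}=(A-PG)\tilde x$ yields
\[
\tfrac{d}{dt}(\tilde x^\top M\tilde x)=-\tilde x^\top(G+MSM)\tilde x\le-\tfrac{s_0}{\bar p}\,\tilde x^\top M\tilde x ,
\]
and~\eqref{eq:GES} follows because $M$ and $M^{-1}$ are bounded.
\end{proof}

\subsection{Full Attitude Estimation on $\SO$}

Write $(k_1,k_2)=(k_z,k_m)$ and
\[
r_1=\ez,\quad r_2=\bmI,\quad \hat r_1=R\hat z,\quad \hat r_2=R\bmB .
\]
By~\eqref{eq:attitude}, the attitude error satisfies
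\begin{equation}
\dot{\tilde R}=-\Big(\sum_{i=1}^2k_i\,r_i\times\tilde R\,\hat r_i(t)\Big)^{\!\times}\tilde R .
\label{eq:error}
\end{equation}
Once $t_0$ and $\tilde x(t_0)$ are fixed, the $\hat r_i$ are given continuous functions of $t\ge t_0$ that do not depend on $\tilde R$. We compare \eqref{eq:error} with the \emph{linear} equation in $\mathbb H\cong\mathbb R^4$
\begin{equation}
\dot p=-\frac12\sum_{i=1}^2k_i\big(|r_i|^2p+r_i\,p\,\hat r_i(t)\big).
\label{eq:lift}
\end{equation}

\begin{lemma}\label{lem:lift}
If $p$ solves~\eqref{eq:lift} with $p(t_0)\neq0$ and $\Rot(p(t_0))=\tilde R(t_0)$, then $\tilde R(t)=\Rot(p(t))$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
By linearity, $p$ never vanishes. The quaternion $r_i\,p\,\hat r_i\,p^{-1}$ is the product of the vectors $r_i$ and $\Rot(p)\hat r_i$, so
\[
2\im(\dot pp^{-1})=-\textstyle\sum_ik_i\,r_i\times\Rot(p)\hat r_i .
\]
By~\eqref{eq:kinematics}, $\Rot(p)$ solves~\eqref{eq:error}, whose solutions are unique.
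\end{proof}

In view of~\eqref{eq:identity}, equation~\eqref{eq:lift} reads
\begin{equation}
\dot p=-Np+\Delta(t)p,\qquad N=\mathrm{diag}(0,D),
\label{eq:split}
\end{equation}
where
\[
D=\textstyle\sum_ik_i\bar\pi_{r_i},\qquad
\Delta(t)p=\tfrac12\sum_ik_i\,r_i\,p\,(r_i-\hat r_i(t)).
\]
Since $r_1\perp r_2$, the symmetric matrix $D$ has eigenvalues $k_z$, $k_m|\bmI|^2$ and their sum. Under~\eqref{eq:heading} these are positive, so for every $q\in\mathbb H$,
\begin{equation}
|e^{-tN}q|\le|q|\ \ (t\ge0),\qquad \lim_{t\to\infty}e^{-tN}q=\re q .
\label{eq:semigroup}
\end{equation}
Moreover $|r_i|\le1$ and $|r_1-\hat r_1|\le|\tilde x|$, while $r_2-\hat r_2=((\hat r_1^\times)^2-(r_1^\times)^2)\mI$ has norm at most $(2+|\tilde x|)|\tilde x|$. Under UO, Lemma~\ref{lem:GES} therefore gives a constant $c'$, independent of $t_0$ and $\tilde x(t_0)$, such that
\begin{equation}
\int_{t_0}^\infty|\Delta(s)|\,ds\le c'\big(|\tilde x(t_0)|+|\tilde x(t_0)|^2\big).
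\label{eq:L1}
\end{equation}

\begin{theorem}\label{thm:main}
Consider the observers~\eqref{eq:riccati} and~\eqref{eq:attitude} with $k_z>0$. Assume~\eqref{eq:heading}, and assume that $(A(t),C)$ is uniformly observable or, equivalently, that~\eqref{eq:PE} holds. Then:
\begin{enumerate}
\item[(i)] every solution $(\tilde R,\tilde x)$ converges to $\mathcal E_s\cup\mathcal E_u$;
\item[(ii)] $\mathcal E_u$ is unstable;
\item[(iii)] $\mathcal E_s$ is AGAS. Moreover, for each $t_0$ and $\tilde x(t_0)$ there is $R_*\in\SO$ such that the solution converges to $\mathcal E_s$ if and only if $\tilde R(t_0)\notin\mathcal HR_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t_0$ and $\tilde x(t_0)$, and put
\[
\rho(\tau):=\exp\Big(\int_\tau^\infty|\Delta(s)|\,ds\Big)-1 .
\]
By~\eqref{eq:L1}, $\rho$ is finite and tends to zero. Let $p$ solve~\eqref{eq:split}. Since $N\ge0$, we have $\frac{d}{dt}|p|^2\le2|\Delta||p|^2$, and so $|p(s)|\le|p(\tau)|\exp\int_\tau^s|\Delta|$ for $s\ge\tau\ge t_0$. In particular $p$ is bounded. Variation of constants now gives, for $t\ge\tau\ge t_0$,
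\begin{equation}
\begin{aligned}
\big|p(t)-e^{-(t-\tau)N}p(\tau)\big|&\le\int_\tau^t|\Delta(s)|\,|p(s)|\,ds\\
&\le\rho(\tau)\,|p(\tau)| .
\end{aligned}
\label{eq:key}
\end{equation}
Let $t\to\infty$. By~\eqref{eq:semigroup}, all limit points of $p$ lie within $\rho(\tau)|p(\tau)|$ of the real number $\re p(\tau)$, and this radius tends to zero as $\tau\to\infty$. Hence $p(t)$ converges to a real number $\ell$, and
\begin{equation}
|\ell-\re p(\tau)|\le\rho(\tau)\,|p(\tau)|,\qquad\tau\ge t_0 .
\label{eq:limit}
\end{equation}
We read all the claims from \eqref{eq:key} and~\eqref{eq:limit}, with $\tilde R=\Rot(p)$ by Lemma~\ref{lem:lift}.

\emph{Convergence.} We know that $\tilde x\to0$. If $\ell\ne0$, then $\tilde R\to\Rot(\ell)=I_3$. If $\ell=0$, then \eqref{eq:limit} gives $|\re p|/|p|\le\rho\to0$, so the angle of $\tilde R$ tends to $\pi$ and $\tilde R$ approaches $\mathcal H$. This proves~(i).

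\emph{Instability.} If $\tilde x(t_0)=0$, then $\rho\equiv0$ and $\ell=\re p(t_0)$. Thus every initial state $(\tilde R(t_0),0)$ with $\tilde R(t_0)\notin\mathcal H$ is attracted to $\mathcal E_s$. Such states accumulate at every point of $\mathcal E_u$, and $\mathcal E_s$ is at positive distance from $\mathcal E_u$. This proves~(ii).

\emph{Stability.} Since $e^{-tN}1=1$, \eqref{eq:semigroup} and~\eqref{eq:key} give
\[
|p(t)-1|\le|p(t_0)-1|+\rho(t_0)\,|p(t_0)|,\qquad t\ge t_0 .
\]
If the initial error is close to $(I_3,0)$, we can choose $p(t_0)$ close to $1$, and $\rho(t_0)$ is small, uniformly in $t_0$, by~\eqref{eq:L1}. Then $p$ stays close to $1$, so $\tilde R$ stays close to $I_3$ and $\ell\neq0$. Together with~\eqref{eq:GES}, this shows that $\mathcal E_s$ is uniformly stable and attracts a neighborhood.

\emph{Almost global attraction.} Because \eqref{eq:split} is linear, $\ell$ is a linear function of $p(t_0)$, say $\ell=\langle p(t_0),q_*\rangle$ in the inner product of $\mathbb R^4$. Choose $\tau$ with $\rho(\tau)<1$. The solution passing through $p(\tau)=1$ has $|\ell-1|<1$ by~\eqref{eq:limit}, so $q_*\ne0$. Now
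\[
\ell=|q_*|^2\re\big(p(t_0)q_*^{-1}\big),
\]
and hence $\ell=0$ exactly when $\tilde R(t_0)\in\mathcal HR_*$, where $R_*=\Rot(q_*)$. This surface has measure zero in $\SO$. The set of initial states in $\SO\times\mathbb R^6$ not attracted to $\mathcal E_s$ is Borel, since solutions depend continuously on their initial state. Each of its sections at fixed $\tilde x(t_0)$ is null, so it is null by Fubini's theorem. This completes the proof of~(iii).
\end{proof}

Theorem~\ref{thm:main} gives all the conclusions of~\cite[Th.~1]{source}. It also describes the exceptional set, and it does not require $\om$ to be bounded. When $\tilde x=0$, the ratio $\im p/\re p$ is the Rodrigues vector, and \eqref{eq:split} reduces to the linear equation of~\cite{berkanetayebi}. Keeping the numerator and the denominator separate is what preserves linearity when $\tilde x\ne0$.

\subsection{Rest Points of the Error Dynamics}

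In~\cite{source}, $\mathcal E_u$ is called a set of equilibria. By~\eqref{eq:split} it is invariant, but $(\Rot(q),0)$ is a rest point exactly when $q$ is an eigenvector of $N$. The rest points in $\mathcal E_u$ are therefore only the half-turns about eigenvectors of $D$. Repeating the argument for~\eqref{eq:limit} shows that the convergence claim also holds in this stricter sense.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, every solution $(\tilde R,\tilde x)$ converges to a single rest point.
\end{corollary}

\begin{proof}
Let $y$ be a curve in a Euclidean space such that, for large $t$, $y\neq0$ and $|\dot y+Jy|\le\varepsilon(t)|y|$, with $J$ symmetric and $\varepsilon$ integrable. We show by induction on the dimension that $y/|y|$ converges to an eigenvector of $J$. The case $y=p$, $J=N$ is the corollary.

Multiplying $y$ by $e^{\lambda t}$ replaces $J$ by $J-\lambda I$, so we may assume $\lambda_{\min}(J)=0$. Let $\Pi$ be the orthogonal projection onto $\ker J$. The derivation of~\eqref{eq:limit} applies with $J,\varepsilon,\Pi$ in place of $N,|\Delta|,\re$. It shows that $y\to y_\infty\in\ker J$ and $|y_\infty-\Pi y|=o(|y|)$. If $y_\infty\ne0$, we are done. Otherwise $|\Pi y|=o(|y|)$, which cannot happen in dimension one. Then $w=y-\Pi y$ satisfies $|y|\le2|w|$ and $|\dot w+Jw|\le2\varepsilon|w|$ for large $t$. The induction hypothesis applies to $w$ in $(\ker J)^\perp$, and $y/|y|-w/|w|\to0$.
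\end{proof}

If $k_z=k_m|\bmI|^2$, then $D$ has a double eigenvalue and $\mathcal E_u$ contains a circle of rest points. This case lies outside the setting of isolated equilibria in~\cite{angelipraly}, but needs no separate treatment here.

\section{CONCLUSION}

In this work, we proved that the Pitot-aided cascade observer of~\cite{source} is AGAS under uniform observability, positive gains and a non-vertical magnetic field. Lemma~\ref{lem:lift} turns the attitude error into the solution of a linear equation, and Theorem~\ref{thm:main} then follows from the single estimate~\eqref{eq:key}. The Pitot model enters the attitude argument only through~\eqref{eq:GES}. The same proof therefore applies whenever the filter~\eqref{eq:attitude} is fed by a tilt observer that satisfies~\eqref{eq:GES} and does not depend on $\hat R$, as in the barometer-aided cascades of~\cite{baro,baro2}. Gyroscope bias estimation driven by $\sigma_R$ would make the coefficients of the quaternion equation depend on $p$, and is not covered.

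\begin{thebibliography}{99}

\bibitem{mahony}
R.~Mahony, T.~Hamel, and J.-M.~Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{oliveira}
T.~L.~de~Oliveira, P.~van~Goor, T.~Hamel, R.~Mahony, and C.~Samson, ``Pitot tube measure-aided air velocity and attitude estimation in GNSS denied environment,'' \emph{Eur. J. Control}, vol.~80, 101070, 2024.

\bibitem{source}
M.~Nyoba~Tchonkeu, S.~Berkane, and T.~Hamel, ``Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees,'' arXiv:2602.08273, 2026.

\bibitem{baro}
M.~Nyoba~Tchonkeu, S.~Berkane, and T.~Hamel, ``Barometer-aided attitude estimation,'' arXiv:2509.13649, 2025.

\bibitem{baro2}
M.~Nyoba~Tchonkeu, S.~Berkane, and T.~Hamel, ``Attitude estimation using inertial and barometric measurements,'' arXiv:2607.13254, 2026.

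\bibitem{vangoor}
P.~van~Goor, T.~Hamel, and R.~Mahony, ``Synchronous observer design for inertial navigation systems with almost-global convergence,'' \emph{Automatica}, vol.~177, 112328, 2025.

\bibitem{angelipraly}
D.~Angeli and L.~Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~7, pp.~1582--1592, 2011.

\bibitem{angeli}
D.~Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~6, pp.~866--874, 2004.

\bibitem{hamelsamson}
T.~Hamel and C.~Samson, ``Position estimation from direction or range measurements,'' \emph{Automatica}, vol.~82, pp.~137--144, 2017.

\bibitem{wangtayebi}
M.~Wang and A.~Tayebi, ``Nonlinear attitude estimation using intermittent linear velocity and vector measurements,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021, pp.~4707--4712.

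\bibitem{melis}
A.~Melis, T.~Bouazza, S.~Berkane, and T.~Hamel, ``Relative pose-velocity estimation using dual IMU measurements and relative position sensing,'' arXiv:2605.13031, 2026.

\bibitem{welde}
J.~Welde, M.~D.~Kvalheim, and V.~Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535, 2023.

\bibitem{berkanetayebi}
S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{bouazza}
T.~Bouazza, S.~Berkane, and T.~Hamel, ``A geometric observer for visual-inertial odometry using optical-flow constraints,'' arXiv:2611.20098, 2026.

\bibitem{shusteroh}
M.~D.~Shuster and S.~D.~Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guidance and Control}, vol.~4, no.~1, pp.~70--77, 1981.

\bibitem{helmkemoore}
U.~Helmke and J.~B.~Moore, \emph{Optimization and Dynamical Systems}. London: Springer, 1994.

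\bibitem{mitikiri}
Y.~Mitikiri and K.~Mohseni, ``Analytic solutions to two quaternion attitude estimation problems,'' arXiv:1901.08905, 2019.

\bibitem{levinson}
N.~Levinson, ``The asymptotic nature of solutions of linear systems of differential equations,'' \emph{Duke Math. J.}, vol.~15, pp.~111--126, 1948.

\bibitem{kalmanbucy}
R.~E.~Kalman and R.~S.~Bucy, ``New results in linear filtering and prediction theory,'' \emph{J. Basic Eng.}, vol.~83, pp.~95--108, 1961.

\bibitem{bishop}
A.~N.~Bishop and P.~Del~Moral, ``On the stability of Kalman--Bucy diffusion processes,'' arXiv:1610.04686, 2016.

\end{thebibliography}

\end{document}
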